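# Parameter identification under general confounding from logarithmically many aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tramontano, Drton and Etesami characterized the direct effects that are generically identifiable in a linear causal model with arbitrary non-linear confounding. We ask how much of this survives when the $p$ variables are never seen individually, and only $m$ weighted sums of them are recorded. Without confounding, overcomplete independent component analysis shows that $m$ need not grow with $p$. We prove that under general confounding it must grow, but only logarithmically. For mixed graphs of bounded degree, $O(\log p)$ generic sums identify exactly what the full vector identifies. If the bidirected part is connected, then $(1-o(1))\log_2p$ sums are necessary, even when their entire joint distribution is known. The threshold is $\log_2p+O(\log\log p)$ for paths and cycles. For grids it is $(1+o(1))\ln p/\ln(1+1/\gamma)$, where $\gamma$ is the growth constant of lattice animals. The upper bounds follow from a uniqueness theorem for overcomplete mixtures of dependent sources, in which the weights need not be known.

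## 1. Introduction

Identification results for causal models usually presume that each variable of interest is measured. In pooled assays, sensor arrays and economic indices, however, each measurement combines many variables, and there are far fewer measurements than variables. It is then unclear whether any individual causal effect can be recovered.

We study this question in the framework of Tramontano, Drton and Etesami (2024), henceforth TDE. An acyclic directed mixed graph (ADMG) $\mathcal G=(V,E_\to,E_\leftrightarrow)$ on $p$ nodes specifies the equations

$$X_v=\sum_{u\,:\,u\to v}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V. \tag{1.1}$$

The errors may be dependent in any way that respects the independences encoded by missing bidirected edges. We suppose that only the vector of *aggregates*

$$Y=HX,\qquad H\in\mathbb R^{m\times p},$$

is observed, for a known generic matrix $H$.

**Example 1.1.** Let $X_1=\varepsilon_1$ and $X_v=\lambda_{v-1,v}X_{v-1}+\varepsilon_v$ for $2\le v\le p$, where $p\ge4$. Let the bidirected edges form the cycle $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p\leftrightarrow1$. Every direct effect is confounded, yet the criterion of TDE shows that all are generically identifiable from $X$. For $p=10^6$, our results show that $45$ aggregates still identify all of them, whereas $14$ do not.

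In this paper, we determine how many aggregates are needed. A comparison between two numbers of cumulants guarantees that the criterion of TDE holds unchanged for $Y$ (Theorem 3.5). In the other direction, we construct error distributions under which different coefficients give exactly the same law of $Y$ (Theorem 4.4). The two bounds agree up to a constant factor for all connected bidirected graphs of bounded degree. They agree asymptotically for paths, cycles and grids of every dimension (Theorem 5.2).

### 1.1. Related Work

For $m<p$, the vector $Y$ is an overcomplete linear mixture of the errors. If these are independent and non-Gaussian, a mixing matrix with pairwise non-proportional columns is unique up to the order and scale of its columns (Kagan, Linnik and Rao, 1973, Ch. 10; Eriksson and Koivunen, 2004). Two generic mixtures therefore suffice for any number of sources. Wang and Seigal (2024) settle the case of one Gaussian source. This theory underlies effect identification under linear confounding (Salehkaleybar et al., 2020), but it requires independent sources.

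For square mixing matrices, Mesters and Zwiernik (2024) replace independence by zero restrictions on cumulants. Garrote-López and Stephenson (2024) treat independent blocks and give partial results for restrictions induced by a graph. Xu et al. (2026) identify dependent components using data from several domains. The result closest to ours is the generic Darmois–Skitovich theorem of TDE (Thm. 5.6). It covers every bidirected graph, but its use for identification requires that the errors be linear functions of the observed vector.

Aggregates also appear in covariance sketching, where Dasarathy et al. (2013) recover a covariance matrix of bounded degree from $O(\sqrt p\log p)$ sums. Second moments cannot get below the order $\sqrt p$.

Several of our tools are borrowed. We compute tangent spaces as in Terracini's lemma. The principle that finite identifiability with a little room to spare implies uniqueness is known for secant varieties (Casarotti and Mella, 2023); in our argument, the room is one extra aggregate. Spanning a representation by translates of a subspace is related to the method of Taveira Blomenhofer and Casarotti (2023). The concatenation of lattice animals is due to Klarner (1967).

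### 1.2. Organization of the Paper

Section 2 defines the problem and recalls the fully observed case. Sections 3 and 4 prove sufficient and necessary conditions for identifiability. Section 5 turns these into thresholds, and Section 6 lists the questions that remain open.

### 1.3. Notation

We write $\operatorname{pa}(v)$, $\operatorname{ch}(v)$ and $\operatorname{an}(v)$ for parents, children and ancestors, with $v\in\operatorname{an}(v)$. The neighbors of $v$ in the bidirected part $\mathcal G_B$ form the set $\operatorname{sib}(v)$. Put $\operatorname{Sib}(v)=\operatorname{sib}(v)\cup\{v\}$ and $\operatorname{Sib}(S)=\bigcup_{v\in S}\operatorname{Sib}(v)$. The word *connected* always refers to $\mathcal G_B$. Throughout,

$$d=\max_v|\operatorname{Sib}(v)|,\qquad c=\max_v|\operatorname{ch}(v)|.$$

The matrices $\Lambda=(\lambda_{uv})$ supported on the directed edges form the space $\mathbb R^{\mathcal G_D}$, and $B_\Lambda=(I-\Lambda)^{-T}$.

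The columns of an $m\times p$ matrix $M$ are denoted by $\ell_v$. Those indexed by $S$ form $M_S$ and span $\langle M_S\rangle$. We say that $M$ is in *general position* if any $\min(m,p)$ of its columns are linearly independent.

Let $\mathcal S_k$ be the space of complex forms of degree $k$ in $t=(t_1,\dots,t_m)$. We identify a vector $y\in\mathbb C^m$ with the linear form $y^Tt$. A monomial in $x=(x_v)_{v\in V}$ is *connected* if its support is connected. The connected monomials of degree $k$ span a space $\mathcal P_k$ of dimension

$$N_k=\sum_{j\ge1}n_j\binom{k-1}{j-1}, \tag{1.2}$$

where $n_j$ is the number of connected sets of size $j$. Thus $p=N_1\le N_2\le\cdots$. For a polynomial or power series $f$ in $x$, put $(Mf)(t)=f(M^Tt)$, so that $Mx_v=\ell_v$. Finally, let

$$\mathcal K_k(M)=\{Mf:f\in\mathcal P_k\}\subseteq\mathcal S_k.$$

## 2. Aggregated Mixed Graph Models and Identifiability

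Let $\mathcal M_\infty(\mathcal G_B)$ consist of the random vectors $\varepsilon$ with all moments finite that satisfy the connected set Markov property (Richardson, 2003):

$$\varepsilon_S\perp\!\!\!\perp\varepsilon_{\bar S}\quad\text{for every connected }S,\text{ where }\bar S=V\setminus\operatorname{Sib}(S).$$

This class is closed under independent sums. Let $\kappa_k(\varepsilon)$ be the form that sends $x$ to the $k$th cumulant of $x^T\varepsilon$. Then $\kappa_k(\varepsilon)\in\mathcal P_k$ and $\kappa_k(M\varepsilon)=M\kappa_k(\varepsilon)$. We write $\kappa_{\le K}=(\kappa_2,\dots,\kappa_K)$, and $\mathcal P_{\le K}$ for the real points of $\mathcal P_2\times\dots\times\mathcal P_K$.

**Definition 2.1.** The *fiber* of $Y=HB_\Lambda\varepsilon$ is the set of all $\tilde\Lambda\in\mathbb R^{\mathcal G_D}$ such that $Y\overset d=HB_{\tilde\Lambda}\tilde\varepsilon$ for some $\tilde\varepsilon\in\mathcal M_\infty(\mathcal G_B)$.

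A property of $(H,\Lambda,\varepsilon)$ holds *generically* if, for some $K$, the triples $(H,\Lambda,\kappa_{\le K}(\varepsilon))$ that arise from its violations form a Lebesgue null set. A function of $\Lambda$ is *generically identifiable from $m$ aggregates* if it is generically constant on the fiber.

> **Problem.** How large must $m$ be for the parameters that are generically identifiable from $X$ to be generically identifiable from $m$ aggregates?

Measuring exceptional sets by truncated cumulants follows TDE (§5.2). We need the following version of their Lemma 5.5 for bounded errors.

**Lemma 2.2.** *For every $K$, the cumulants $\kappa_{\le K}(\xi)$ of bounded vectors $\xi\in\mathcal M_\infty(\mathcal G_B)$ cover a non-empty open subset of $\mathcal P_{\le K}$.*

*Proof.* Let $x^\alpha$ be a connected monomial with support $S$ and $2\le|\alpha|\le K$. Let $\xi^\alpha$ vanish outside $S$ and have density proportional to $1+\theta_\alpha\prod_{v\in S}L_{\alpha_v}(x_v)$ on $[-1,1]^S$. Here $L_n$ is the $n$th Legendre polynomial and $|\theta_\alpha|<1$. Every proper subvector of $\xi^\alpha_S$ has independent coordinates. Since $S$ is connected, $\xi^\alpha$ has the Markov property.

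By orthogonality, the cumulant of $\xi^\alpha$ with index $\alpha'$ can depend on $\theta_\alpha$ only if $\alpha'\ge\alpha$ coordinatewise. For $\alpha'=\alpha$, it is affine and non-constant in $\theta_\alpha$. Let $\xi$ be the independent sum of the $\xi^\alpha$. The map $\theta\mapsto\kappa_{\le K}(\xi)$ has a triangular, invertible Jacobian. ∎

We now recall the fully observed case. The removable ancestors of $v$ form the set $R_v=\{u\in\operatorname{an}(v):\operatorname{Sib}(u)\not\subseteq\operatorname{Sib}(v)\}$. Let $r^v_Q$ be the largest number of vertex-disjoint directed paths from $R_v$ to $Q$, and put

$$\mathcal F(\Lambda)=\big\{\tilde\Lambda\in\mathbb R^{\mathcal G_D}:[(I-\tilde\Lambda)^TB_\Lambda]_{vu}=0\text{ for all }v\in V,\ u\in R_v\big\}.$$

**Theorem 2.3** (TDE, Lemma 3.3 and Thm. 3.6). *When $X$ is observed, the generic fiber is $\mathcal F(\Lambda)$. For $Q\subseteq\operatorname{pa}(v)$ and almost every $\Lambda$, the vector $\lambda_{Q,v}$ is constant on $\mathcal F(\Lambda)$ if and only if*

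$$r^v_{\operatorname{pa}(v)\setminus Q}=r^v_{\operatorname{pa}(v)}-|Q|. \tag{2.1}$$

The set $\mathcal F(\Lambda)$ reflects linear symmetries of the Markov property. Define

$$\operatorname{Dom}(u)=\{v:\operatorname{Sib}(u)\subseteq\operatorname{Sib}(v)\}=\bigcap_{w\in\operatorname{Sib}(u)}\operatorname{Sib}(w).$$

Let $\mathcal A$ be the algebra of complex $p\times p$ matrices with $a_{vu}=0$ unless $v\in\operatorname{Dom}(u)$. Let $\bar\Gamma$ consist of the products $\Pi A$, where $A\in\mathcal A$ and $\Pi$ is the permutation matrix of an automorphism of $\mathcal G_B$. The invertible elements of $\bar\Gamma$ form a group $\Gamma$, which also arises for Lie algebras associated with graphs (Dani and Mainkar, 2005). If no set $\operatorname{Sib}(u)$ contains another, $\Gamma$ only rescales nodes and applies automorphisms.

**Lemma 2.4.** *Let $A\in\bar\Gamma$.*

1. *$A\mathcal P_k\subseteq\mathcal P_k$, and hence $\mathcal K_k(MA)\subseteq\mathcal K_k(M)$.*
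2. *If all diagonal entries of $A$ are non-zero, then $A\in\mathcal A$.*
3. *If $A$ is real and $\varepsilon\in\mathcal M_\infty(\mathcal G_B)$, then $A\varepsilon\in\mathcal M_\infty(\mathcal G_B)$.*

*Proof.* We first note that

$$u'\in\operatorname{Sib}(u)\ \text{ and }\ a_{vu}a_{v'u'}\ne0\quad\Longrightarrow\quad v'\in\operatorname{Sib}(v).$$

For $A\in\mathcal A$, this holds because $u'\in\operatorname{Sib}(u)\subseteq\operatorname{Sib}(v)$ gives $v\in\operatorname{Sib}(u')\subseteq\operatorname{Sib}(v')$. Automorphisms preserve the implication. It shows that a connected monomial expands into connected monomials, which is (1). Taking $v'=u'$ gives (2).

For (3), we may take $A\in\mathcal A$. Let $S$ be connected, and put $S'=\{u:\operatorname{Dom}(u)\cap S\neq\emptyset\}$. Then $S'$ is connected and $\operatorname{Sib}(S')=\operatorname{Sib}(S)$. The vector $(A\varepsilon)_S$ is a function of $\varepsilon_{S'}$, and $(A\varepsilon)_{\bar S}$ is a function of $\varepsilon_{\bar S}$. These are independent. ∎

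## 3. A Sufficient Condition for Generic Identifiability

Throughout this section, we fix $m$ and $k$ such that

$$m>2d,\qquad k\ge3,\qquad 2dm^2N_{k+d}<\binom{m-d+k-2}{k-1}. \tag{3.1}$$

The last inequality says, with some slack, that $Y$ has more cumulants of order $k$ than $\varepsilon$ has free ones. We first recover the mixing matrix $M=HB_\Lambda$ without using $H$. Until the end of the proof of Theorem 3.4, matrices are complex and *open* refers to the Zariski topology.

### 3.1. Isolating a Single Node

In this subsection, $M$ may have $m$ or $m-1$ rows, and $j\in\{k,\dots,k+d\}$. For forms $Q$ and $F$ of degree $j$, put $[Q,F]=Q(\partial_t)F/j!$. For vectors $y,z$ and a form $F'$ of degree $j-1$, we have

$$[Q,y^j]=Q(y),\qquad[Q,zF']=\tfrac1j[\partial_zQ,F']. \tag{3.2}$$

Fix a node $w$. Let $\mathcal L_w$ be the span of the following forms of degree $j$:

- the forms $Mx^\alpha$, for connected monomials $x^\alpha$ that do not involve $x_w$;
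- the forms $\ell_u^{j-2}\ell_{u'}z$, for $u,u'\ne w$ with $u'\in\operatorname{Sib}(u)$ and arbitrary vectors $z$.

A *detector* for $w$ is a form $q$ of degree $j-1$ that is invariant under translation by $\langle M_{\operatorname{sib}(w)}\rangle$ and satisfies $[q\eta,\mathcal L_w]=0$ for every linear functional $\eta$ vanishing on $\langle M_{\operatorname{sib}(w)}\rangle$. This definition does not involve the column $\ell_w$.

Let $\Omega_{w,j}$ be the set of matrices that have a detector with $q(\ell_w)\ne0$. We call $M$ *regular* if it is in general position and lies in every $\Omega_{w,j}$.

**Lemma 3.1.** *Each $\Omega_{w,j}$ contains a non-empty open set.*

*Proof.* The invariant forms of degree $j-1$ are the forms in at least $m-d$ variables. They span a space of dimension at least $\binom{m-d+k-2}{k-1}$. A detector must satisfy at most

$$m\dim\mathcal L_w\le m(N_j+pdm)\le2dm^2N_{k+d}$$

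linear conditions. By (3.1), a non-zero detector exists for every choice of the columns other than $\ell_w$. Hence the constructible set $\Omega_{w,j}$ is dense. ∎

Write $\partial_{\dot M}f$ for the derivative of $(M+\epsilon\dot M)f$ at $\epsilon=0$. For each $u$, list the elements of $\operatorname{Sib}(u)$ as $\iota_1(u),\dots,\iota_d(u)$, with repetitions if necessary. Put

$$h_{i,j}=\sum_{u\in V}x_u^{j-1}x_{\iota_i(u)}\in\mathcal P_j.$$

**Lemma 3.2.**

1. *Suppose that $y^j\in\mathcal K_j(M)$, and that replacing $\ell_w$ by $y$ gives a matrix in $\Omega_{w,j}$. Then $y\in\langle M_{\operatorname{Sib}(w)}\rangle\setminus\langle M_{\operatorname{sib}(w)}\rangle$.*
2. *Let $M$ be regular and $j_1,\dots,j_d\in\{k,\dots,k+d\}$. If $\partial_{\dot M}h_{i,j_i}\in\mathcal K_{j_i}(M)$ for all $i$, then $\dot M\in M\mathcal A$.*

*Proof.* Let $q$ be a detector for $w$, and let $\eta$ vanish on $\langle M_{\operatorname{Sib}(w)}\rangle$. A connected monomial either avoids $x_w$, involves a sibling of $w$, or equals $x_w^j$. The form $q\eta$ annihilates its image in each case: by definition, by translation invariance and (3.2), or because $\eta(\ell_w)=0$. Therefore

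$$[q\eta,\mathcal K_j(M)]=0.$$

(1) Choose $q$ with $q(y)\ne0$. Then $q(y)\eta(y)=0$ for all such $\eta$, so $y\in\langle M_{\operatorname{Sib}(w)}\rangle$. Since $q$ vanishes on $\langle M_{\operatorname{sib}(w)}\rangle$, the vector $y$ is not in that subspace.

(2) Fix $i$, abbreviate $\iota=\iota_i$ and $j=j_i$, and choose $q$ with $q(\ell_w)\ne0$. We have

$$\partial_{\dot M}h_{i,j}=\sum_u\Big(\ell_u^{j-1}\dot\ell_{\iota(u)}+(j-1)\ell_u^{j-2}\ell_{\iota(u)}\dot\ell_u\Big).$$

For $u\ne w$, each term lies in $\mathcal L_w$ or is divisible by a column of $M_{\operatorname{sib}(w)}$, so $q\eta$ annihilates it. The summand $u=w$ contributes $q(\ell_w)\eta(\dot\ell_{\iota(w)})$, multiplied by $1$ if $\iota(w)=w$ and by $1/j$ otherwise. Hence $\dot\ell_{\iota(w)}\in\langle M_{\operatorname{Sib}(w)}\rangle$.

Varying $i$ and $w$, we obtain

$$\dot\ell_u\in\bigcap_{w\in\operatorname{Sib}(u)}\langle M_{\operatorname{Sib}(w)}\rangle=\langle M_{\operatorname{Dom}(u)}\rangle. \tag{3.3}$$

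The equality holds because any set of at most $2d$ columns is independent. ∎

### 3.2. From Local to Global Uniqueness

Lemma 3.2(2) excludes nearby alternatives to $M$. We exclude distant ones by using that it remains valid after one row is discarded.

**Lemma 3.3.** *There is a non-empty open set $U\subseteq\mathbb C^{m\times p}$ such that, for $M,M'\in U$, the equality $\mathcal K_k(M)=\mathcal K_k(M')$ implies $M'\in M\bar\Gamma$.*

*Proof.* Let $Z$ consist of the unit vectors $e_i\in\mathbb C^m$ and the sums $e_1+e_i$ with $i\ge2$. For $z\in Z$, fix an $(m-1)\times m$ matrix $P_z$ with kernel $\mathbb Cz$. Choose a non-empty open set $U_0$ on which $\dim\mathcal K_k(M)$ is maximal, $[M\ I_m]$ is in general position, and $M$ and all $P_zM$ are regular.

The pairs with $\mathcal K_k(M)=\mathcal K_k(M')$ form a closed subset $\mathcal Z$ of $U_0\times U_0$. Obtain $U$ from $U_0$ by removing the closure of each non-dense projection of an irreducible component of $\mathcal Z$. It remains to treat a component $\mathcal Y$ whose two projections are both dense. The condition $M'\in M\bar\Gamma$ is closed in $U_0\times U_0$, so it suffices to verify it at a general point $(M,M')$ of $\mathcal Y$. There $\mathcal Z$ is smooth and both projections are submersions. Let $T$ be the tangent space.

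*Step 1: the tangent space.* Lemma 3.2(2), with all $j_i=k$, has the following consequence.

(∗) If $\mathcal K_k$ is constant along an analytic curve through a regular matrix $M_0$, then the velocity of the curve at $M_0$ lies in $M_0\mathcal A$.

Together with Lemma 2.4(1), this shows that $(0,\dot M')\in T$ if and only if $\dot M'\in M'\mathcal A$. The symmetric statement holds for $(\dot M,0)$.

Let $s\in\mathbb C^p$ and $z\in Z$. Lift the curve $M+\epsilon zs^T$ to an analytic curve in $\mathcal Y$, with second component $M'(\epsilon)$. Applying $P_z$ to the equality that defines $\mathcal Z$ gives $\mathcal K_k(P_zM'(\epsilon))=\mathcal K_k(P_zM)$, which is constant. By (∗), $P_z\dot M'\in P_zM'\mathcal A$. Thus $\dot M'\in zs_z^T+M'\mathcal A$ for some $s_z\in\mathbb C^p$, and so

$$(zs^T,zs_z^T)\in T.$$

For $z=e_1+e_i$, subtracting these tangent vectors gives

$$e_1(s_{e_1}-s_z)^T+e_i(s_{e_i}-s_z)^T\in M'\mathcal A.$$

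The vectors $e_1$, $e_i$ and any $d$ columns of $M'$ are independent. Hence $s_{e_i}=s_{e_1}$ for every $i$. Letting $s$ run through the unit vectors and using linearity, we find a $p\times p$ matrix $A$ such that

$$(\dot M,\dot MA)\in T\quad\text{for all }\dot M\in\mathbb C^{m\times p}. \tag{3.4}$$

This matrix is invertible. Indeed, $s^TA=0$ gives $(e_1s^T,0)\in T$, so $e_1s^T\in M\mathcal A$, which forces $s=0$.

*Step 2: the columns of $M'$.* Let $\ell'_u$ denote these columns. For $u,w\in V$, $u'\in\operatorname{Sib}(u)$ and $\tau\in\{0,1,2\}$, consider the map $\mathcal Y\to\mathbb C^{m\times p}$ that replaces column $w$ of $M$ by $y=\ell'_u+\tau\ell'_{u'}$. There are finitely many such maps. As our point is general, each of them that is dominant sends the point into the corresponding $\Omega_{w,k}$.

By (3.4), the map has a surjective differential, and is therefore dominant, whenever $a_{wu}+\tau a_{wu'}\ne0$. Moreover, $y^k\in\mathcal K_k(M')=\mathcal K_k(M)$, so Lemma 3.2(1) then applies.

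Since $\det A\ne0$, there is a permutation $\pi$ with $a_{\pi(u)u}\ne0$ for all $u$. For $w=\pi(u)$, we may use $\tau=0$ and at least one of $\tau=1,2$. This yields

$$\ell'_{u'}\in\langle M_{\operatorname{Sib}(\pi(u))}\rangle\ \text{ for all }u'\in\operatorname{Sib}(u),\qquad\ell'_u\notin\langle M_{\operatorname{sib}(\pi(u))}\rangle.$$

If $u\leftrightarrow u'$, it follows that $\ell'_u$ lies in the span of the columns indexed by $\operatorname{Sib}(\pi(u))\cap\operatorname{Sib}(\pi(u'))$, and that this set contains $\pi(u)$. So $\pi$ maps edges to edges, and it is an automorphism. The equality in (3.3) now gives $\ell'_u\in\langle M_{\operatorname{Dom}(\pi(u))}\rangle$ for all $u$. That is, $M'\in M\bar\Gamma$. ∎

The next theorem is a generic extension of the Kagan–Linnik–Rao uniqueness theorem to dependent sources.

**Theorem 3.4.** *Assume (3.1). For all $(M,f_k,\dots,f_{k+d})\in\mathbb R^{m\times p}\times\mathcal P_k\times\dots\times\mathcal P_{k+d}$ outside a proper algebraic subset, every $M'\in\mathbb R^{m\times p}$ with*

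$$Mf_j\in\mathcal K_j(M'),\qquad j=k,\dots,k+d, \tag{3.5}$$

*equals $MA$ for a real $A\in\Gamma$. In particular, the law of $M\varepsilon$, with $\varepsilon\in\mathcal M_\infty(\mathcal G_B)$, generically determines $M$ up to $\Gamma$.*

*Proof.* Shrink $U$ so that every $\dim\mathcal K_j(M)$, for $k\le j\le k+d$, is maximal on it. Consider the map

$$\Phi(M,f)=(Mf_{k+1},\dots,Mf_{k+d})\quad\text{on}\quad\mathcal X=\mathbb C^{m\times p}\times\mathcal P_{k+1}\times\dots\times\mathcal P_{k+d}.$$

It is invariant under the action $(M,f)\mapsto(MA,A^{-1}f)$ of the connected group $\mathcal A^\times$ of invertible elements of $\mathcal A$.

Let $\mathcal X^\circ$ be the set of points with $M\in U$ at which every $(\dot M,\dot f)\in\ker d\Phi$ has $\dot M\in M\mathcal A$. This condition says that $d\Phi$ attains its largest possible rank,

$$mp-\dim\mathcal A+\sum_{j=k+1}^{k+d}\dim\mathcal K_j(M),$$

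so $\mathcal X^\circ$ is open. It is non-empty by Lemma 3.2(2), applied with $f_{k+i}=h_{i,k+i}$.

Take a general point $(M,f)\in\mathcal X^\circ$. By the theorem on fiber dimensions, every irreducible component of the fiber of $\Phi$ through it meets $\mathcal X^\circ$. Let the $i$th component meet $\mathcal X^\circ$ at a point with matrix $M_i$. By the definition of $\mathcal X^\circ$, the projection of this component to $\mathbb C^{m\times p}$ has dimension at most $\dim\mathcal A$. The projection is irreducible and contains $M_i\mathcal A^\times$, so its closure is $M_i\mathcal A$. Thus every solution $M'$ of (3.5) lies in one of finitely many spaces $M_i\mathcal A$, with $M_i\in U$.

Now choose $f_k$ such that $Mf_k\notin\mathcal K_k(M_i)$ whenever $\mathcal K_k(M)\not\subseteq\mathcal K_k(M_i)$. This excludes finitely many proper subspaces of $\mathcal P_k$. If $M'\in M_i\mathcal A$ solves (3.5), then $Mf_k\in\mathcal K_k(M')\subseteq\mathcal K_k(M_i)$. Hence $\mathcal K_k(M)\subseteq\mathcal K_k(M_i)$, with equality because the dimensions agree. Lemma 3.3 gives $M_i\in M\bar\Gamma$. Therefore $M'=MA$ for some $A\in\bar\Gamma$.

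Suppose that $s^TA=0$ for some $s\neq0$. Then $M'=(M+zs^T)A$ for every $z$. By Lemma 2.4(1), $M+zs^T$ also solves (3.5), and so it lies in $M\bar\Gamma$. But for general $z$, one of its columns is not a combination of at most $d$ columns of $M$. This contradiction shows that $A\in\Gamma$.

The complex tuples $(M,f_k,\dots,f_{k+d})$ for which the conclusion holds form a constructible set, and we have shown that it is dense. Its complement therefore lies in a proper algebraic subset. Finally, if $M$ and $M'$ are real, general position forces $A$ to be real. ∎

By Lemma 2.4(3), the ambiguity $\Gamma$ is present for every $m$. We can now return to the causal model.

**Theorem 3.5.** *Assume (3.1) and $m\ge(d+1)(c+1)$. Then the fiber of $Y$ is generically equal to $\mathcal F(\Lambda)$. Hence $\lambda_{Q,v}$ is generically identifiable from $m$ aggregates if and only if (2.1) holds.*

*Proof.* A matrix $\tilde\Lambda$ lies in $\mathcal F(\Lambda)$ exactly when $(I-\tilde\Lambda)^TB_\Lambda\in\mathcal A$. By Lemma 2.4(3), the fiber always contains $\mathcal F(\Lambda)$.

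For fixed $\Lambda$, the map $H\mapsto M=HB_\Lambda$ is a linear bijection. So we may assume that $M$ is in general position and that Theorem 3.4 applies. If $\tilde\Lambda$ is in the fiber, then $HB_{\tilde\Lambda}=MA$ with $A\in\Gamma$. Writing $H$ in two ways gives

$$M\big[(I-\Lambda)^T-A(I-\tilde\Lambda)^T\big]=0.$$

Each column of the bracket has at most $(d+1)(c+1)\le m$ non-zero entries, so the bracket vanishes. Thus $(I-\tilde\Lambda)^TB_\Lambda=A^{-1}\in\Gamma$. This matrix has unit diagonal, so it lies in $\mathcal A$ by Lemma 2.4(2). ∎

**Remark 3.1.** The number of parents plays no role, but $m\ge c$ is necessary for identifying $\Lambda$. If $|\operatorname{ch}(u)|>m$, choose $z\ne0$ supported on $\operatorname{ch}(u)$ with $Mz=0$. Then $\tilde\Lambda=\Lambda+e_uz^T$ satisfies $M(I-\tilde\Lambda)^T=H$, so $HB_{\tilde\Lambda}=HB_\Lambda$.

## 4. A Necessary Condition for Generic Identifiability

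Matching finitely many cumulants does not refute identifiability from a distribution. We therefore construct alternatives that match the law of $Y$ exactly. The errors on one part of the graph will absorb an arbitrary change elsewhere.

### 4.1. Saturating Sets

**Definition 4.1.** A set $W\subseteq V$ is *saturating* for $m$ if both of the following hold:

- $W$ contains $m$ disjoint connected sets of size $m$.
- For each $k\ge1$, there is a complex $m\times p$ matrix under which the images of the connected monomials of degree $k$ supported in $W$ span $\mathcal S_k$.

Each spanning condition is a rank condition. So almost every real $M$ is in general position and satisfies all of them simultaneously.

**Lemma 4.2.** *Let $W$ be saturating, and let $M$ be such a matrix. Every real power series $F(t)$ that converges near $0$, with $F(0)=0$, equals $Mf$ for a real convergent power series $f$ whose monomials are connected and supported in $W$.*

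*Proof.* Let $S_1,\dots,S_m\subseteq W$ be disjoint connected sets of size $m$, and put $g_i=\prod_{v\in S_i}\ell_v$. By general position, the $g_i$ have no common zero other than $0$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $k_0$. Hence

$$F=F_0+\sum_{i=1}^mg_i\chi_i,$$

where $F_0$ is a polynomial of degree less than $k_0$ and the $\chi_i$ are real convergent series. By the spanning property, $F_0=Mf_0$ for a polynomial $f_0$ of the required kind. Take

$$f(x)=f_0(x)+\sum_{i=1}^m\Big(\prod_{v\in S_i}x_v\Big)\chi_i\big(M_{S_i}^{-T}x_{S_i}\big).$$

Every monomial in the $i$th summand has support $S_i$. ∎

To turn $f$ into a distribution, we need a density that dominates its derivatives. We obtain it from a classical product construction (Ingham, 1934).

**Lemma 4.3.** *There is a positive probability density $\rho$ on $\mathbb R$, with all moments finite, such that $|\rho^{(n)}|\le\rho$ for all $n$. Its characteristic function vanishes outside $[-1,1]$.*

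*Proof.* Let $\omega(z)=\prod_{j\ge1}\operatorname{sinc}^2(z/j^{3/2})$, where $\operatorname{sinc}z=\sin(z)/z$. We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. With constants $C$ that may change between occurrences, this gives

$$|\omega(z)|\le e^{C|\operatorname{Im}z|}\,4^{-\lfloor(|z|/2)^{2/3}\rfloor}.$$

Hence $|\omega(y+z)|\le Ce^{C|z|}e^{-2\sqrt{|y|}}$ for real $y$ and complex $z$.

Let $\rho_0$ be the convolution of $\omega$ with $e^{-\sqrt{|x|}}$, normalized to have integral one. Since $\big|\sqrt{|x-y|}-\sqrt{|x|}\big|\le\sqrt{|y|}$, the ratio $\rho_0(x)/e^{-\sqrt{|x|}}$ is bounded away from $0$ and $\infty$. The same inequality gives $|\rho_0(x+z)|\le Ce^{C|z|}\rho_0(x)$. Cauchy's estimate on the circle of radius $n$ yields $|\rho_0^{(n)}|\le C^n\rho_0$ for $n\geq1$. Rescaling produces $\rho$.

Finally, $|s|^n|\hat\rho(s)|\le1$ for all $n$, so $\hat\rho(s)=0$ for $|s|>1$. ∎

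**Theorem 4.4.** *Let $W$ be saturating for $m$.*

1. *For almost every $M\in\mathbb R^{m\times p}$, every real $M'$ with $M'_W=M_W$, and every $K$, the following set is not Lebesgue null:*
$$\big\{\kappa_{\le K}(\varepsilon):\ \varepsilon,\varepsilon'\in\mathcal M_\infty(\mathcal G_B),\ M\varepsilon\overset d=M'\varepsilon'\big\}.$$
2. *If $u\to v$ is an edge and $W\cap\operatorname{an}(u)=\emptyset$, then $\lambda_{uv}$ is not generically identifiable from $m$ aggregates.*

*Proof.* (1) Let $\xi\in\mathcal M_\infty(\mathcal G_B)$ be bounded. Apply Lemma 4.2 to

$$F(t)=\log\mathbb Ee^{t^TM\xi}-\log\mathbb Ee^{t^TM'\xi},$$

and expand $e^{f(x)}=\sum_\alpha b_\alpha x^\alpha$, so that $b_0=1$.

For a positive integer $\sigma$, let $\zeta_\sigma$ vanish outside $W$ and have density $\rho_\sigma(x)=\prod_{v\in W}\sigma^{-1}\rho(x_v/\sigma)$ on $\mathbb R^W$. Define

$$\rho'_\sigma=\sum_\alpha b_\alpha(-\partial)^\alpha\rho_\sigma.$$

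By Lemma 4.3, for large $\sigma$ we have

$$|\rho'_\sigma-\rho_\sigma|\le\rho_\sigma\sum_{\alpha\ne0}|b_\alpha|\sigma^{-|\alpha|}\le\tfrac12\rho_\sigma.$$

The derivative terms integrate to zero. So $\rho'_\sigma$ is the density of a vector $\zeta'$ with all moments finite, which we extend by zeros outside $W$. Its characteristic function equals $\hat\rho_\sigma(s_W)e^{f(is)}$ if $\|s_W\|_\infty\le1/\sigma$, and zero otherwise.

Let $S$ be connected. A connected subset of $S\cup\bar S$ lies in $S$ or in $\bar S$. The characteristic function of $\zeta'$ therefore factorizes on vectors supported in $S\cup\bar S$, and $\zeta'\in\mathcal M_\infty(\mathcal G_B)$.

Form the independent sums $\varepsilon=\xi+\zeta_\sigma$ and $\varepsilon'=\xi+\zeta'$. The characteristic functions of $M\varepsilon$ and $M'\varepsilon'$ both vanish unless $\|M_W^Tt\|_\infty\le1/\sigma$. Since $M_W$ has rank $m$, this region shrinks to the origin as $\sigma$ grows. On it, for large $\sigma$,

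$$\mathbb Ee^{it^TM'\varepsilon'}=\mathbb Ee^{it^TM'\xi}\cdot\hat\rho_\sigma(M_W^Tt)\,e^{F(it)}=\mathbb Ee^{it^TM\varepsilon}.$$

Let $\mathcal B$ be the set in the statement. We have shown that the countably many translates $\mathcal B-\kappa_{\le K}(\zeta_\sigma)$ together contain $\kappa_{\le K}(\xi)$ for every bounded $\xi$. By Lemma 2.2, they cover a non-empty open set. Hence $\mathcal B$ is not null.

(2) Column $w$ of $B_\Lambda$ consists of sums over directed paths that start at $w$. It involves $\lambda_{uv}$ only if $w\in\operatorname{an}(u)$. Changing $\lambda_{uv}$ thus leaves $(HB_\Lambda)_W$ unchanged. The claim follows from (1) and Fubini's theorem. ∎

### 4.2. Connected Graphs and Grids

**Lemma 4.5.** *Let $\mathcal G_B$ be connected and $E\subseteq V$. If $p\ge dm(2^m+|E|)$, then $V\setminus E$ is saturating for $m$.*

*Proof.* Root a spanning tree, and remove a smallest full subtree that has at least $m$ nodes. It has at most $1+(d-1)(m-1)\le dm$ nodes, and the remainder is connected. Repeating this yields $2^m+|E|$ disjoint connected sets of size $m$. At least $2^m$ of them avoid $E$.

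Assign one of these to each non-empty $J\subseteq\{1,\dots,m\}$. Inside it, choose a connected subset of size $|J|$, and give its nodes the columns $e_j$, $j\in J$. Every non-constant monomial in $t$ is then the image of a connected monomial. ∎

Grids have many more connected sets, and they saturate sooner. Let $a_j$ be the number of connected $j$-point subsets of $\mathbb Z^D$ up to translation. These are the *lattice animals*. The sequence is supermultiplicative, so the growth constant

$$\gamma_D=\lim_{j\to\infty}a_j^{1/j}=\sup_ja_j^{1/j}$$

exists (Klarner, 1967).

**Lemma 4.6.** *Fix $D$ and $0<\beta<\gamma_D$. There is a constant $C$ with the following property. If $\mathcal G_B$ is the grid $\{1,\dots,n\}^D$, $E\subseteq V$, $m\ge C$ and*

$$p\ge Cm^{D+2}\big((1+1/\beta)^m+|E|\big),$$

*then $V\setminus E$ is saturating for $m$.*

*Proof.* We first work in $\mathbb Z^D$, with $d=2D+1$ and columns in general position.

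*Step 1: independence.* Consider connected monomials whose supports $S$ contain the origin and satisfy $|\operatorname{Sib}(S)|\le m$. We claim that their images are linearly independent.

Given a non-trivial relation, choose an inclusion-minimal support $S$ that occurs in it. There is a linear map that sends $\ell_v$ to $x_v$ for $v\in S$, and to $0$ for $v\in\operatorname{Sib}(S)\setminus S$. Any other support in the relation is connected, meets $S$ and is not contained in $S$. It therefore meets $\operatorname{Sib}(S)\setminus S$. Applying the map leaves a non-trivial relation among distinct monomials in $x_S$, which is impossible.

*Step 2: many such monomials.* Up to translation, there are $b_\nu=\sum_ja_j\binom{\nu-1}{j-1}$ connected monomials of degree $\nu$. Since $\beta<\gamma_D$, we can fix $\nu$ with $b_\nu\ge(1+\beta)^\nu$. Call these monomials *bricks*. Put $h=d\nu$, and assume $m>h$.

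Concatenate a sequence of bricks as follows. The lexicographically first point of the first brick is placed at the origin. The first point of each later brick is placed at the last point of its predecessor plus $e_1$. The product of $r$ bricks is a connected monomial of degree $r\nu$, supported on points with non-negative first coordinate. Sorting its factors recovers the bricks, so there are $b_\nu^r$ distinct products.

Choose the bricks independently and uniformly, and stop as soon as the support $S$ satisfies $|\operatorname{Sib}(S)|>m-h$. Each brick increases $|\operatorname{Sib}(S)|$ by at most $h$, so $|\operatorname{Sib}(S)|\le m$ up to and including this step. We stop after at most $m$ bricks. Hence some stopping time $r_*$ has probability at least $1/m$.

For $r\le r_*$, let $\mathcal D_r$ be the set of products of the first $r$ bricks of sequences that stop at $r_*$, with $\mathcal D_0=\{1\}$. Then $|\mathcal D_r|\ge b_\nu^r/m$.

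Put $k_*=r_*\nu+h$. For $1\le k<k_*$, let $\mathcal E_k=x_0^{k-r\nu}\mathcal D_r$, where $r=\min(r_*,\lfloor k/\nu\rfloor)$. Let

$$\mathcal E_{k_*}=x_{-e_1}x_{-2e_1}\cdots x_{-he_1}\,\mathcal D_{r_*}.$$

Each $\mathcal E_k$ consists of at least $(1+\beta)^{k-h}/m$ connected monomials of degree $k$. Their images are independent by Step 1, because multiplication by a fixed non-zero form is injective.

The identity $\sum_k\theta^k\dim\mathcal S_k=(1-\theta)^{-m}$, at $\theta=1/(1+\beta)$, gives $\dim\mathcal S_k\le(1+\beta)^k(1+1/\beta)^m$. So the image of $\mathcal E_k$ spans a subspace $\mathcal U_k$ with

$$\frac{\dim\mathcal U_k}{\dim\mathcal S_k}\ge\phi:=\frac{(1+\beta)^{-h}(1+1/\beta)^{-m}}m.$$

Moreover, each support $S$ in $\mathcal E_{k_*}$ has $|\operatorname{Sib}(S)|\ge m$, so $\langle M_{\operatorname{Sib}(S)}\rangle=\mathbb C^m$. Multiplying a monomial with support $S$ by variables from $\operatorname{Sib}(S)$ keeps it connected. Thus every polynomial multiple of an element of $\mathcal U_{k_*}$ is a combination of images of connected monomials. All nodes used so far lie in a cube of side $O(m)$.

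*Step 3: many cubes.* The unitary group acts irreducibly on $\mathcal S_k$. Let $\mathcal L\subseteq\mathcal S_k$ be a subspace and $g$ a Haar-distributed unitary matrix. Using orthogonal projections for an invariant inner product, Schur's lemma gives

$$\mathbb E\operatorname{tr}(P_{\mathcal L^\perp}P_{g\mathcal U_k})\ge\phi\operatorname{codim}\mathcal L.$$

The trace is at most the rank, which is $\dim(\mathcal L+g\mathcal U_k)-\dim\mathcal L$. So adding a suitable translate multiplies the codimension by at most $1-\phi$. Since $\ln\dim\mathcal S_k=O(m)$ for $k\le k_*$, some $O(m/\phi)$ translates $g_i\mathcal U_k$ span $\mathcal S_k$.

For large $C$, the grid contains this many disjoint copies of the cube that avoid $E$, and at least $m$ of them. Give the $i$th copy the columns of the original cube multiplied by $g_i$. This proves the spanning condition for each $k\le k_*$. The matrix for $k_*$ also proves it for all $k>k_*$, by the end of Step 2. Finally, each cube contains a connected set of size $m$. ∎

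## 5. The Number of Aggregates

**Lemma 5.1.** *Let $p\ge3$ and $\gamma\ge1$, and suppose that $n_j\le p\gamma^j$ for all $j$. There is a constant $C=C(\gamma,d)$ such that (3.1) holds for some $k$ whenever*

$$m\ge\frac{\ln p+3\ln\ln p}{\ln(1+1/\gamma)}+C.$$

*Proof.* By (1.2), $N_j\le p(1+\gamma)^j$. Put $n=m-d-1$ and $k-1=\lfloor n/\gamma\rfloor$. Then $k-1$ is a mode of the binomial distribution with $n+k-1$ trials and success probability $1/(1+\gamma)$. Its probability is at least $1/(2m)$, so

$$\binom{n+k-1}{k-1}\ge\frac{(1+\gamma)^{k-1}(1+1/\gamma)^n}{2m}.$$

It therefore suffices that $(1+1/\gamma)^{m-d-1}>4d(1+\gamma)^{d+1}m^3p$. For large $C$, this holds in the stated range, as do $m>2d$ and $k\ge3$. ∎

Suppose that $\mathcal G$ has at least one directed edge and that $\Lambda$ is generically identifiable from $X$. Let $m^*(\mathcal G)$ be the smallest $m$ for which $\Lambda$ is generically identifiable from $m$ aggregates.

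**Theorem 5.2.** *Consider such graphs with $d$ and $c$ bounded and $p\to\infty$.*

1. *If $\mathcal G_B$ is connected, then*
$$\log_2p-\log_2\log_2p-\log_2(2d)<m^*(\mathcal G)\le(ed+1)\ln p+O(\log\log p).$$
*The upper bound does not require connectedness.*
2. *If $\mathcal G_B$ is a path or a cycle, then $m^*(\mathcal G)=\log_2p+O(\log\log p)$.*
3. *If $\mathcal G_B$ is the grid $\{1,\dots,n\}^D$, with $D$ fixed, then*
$$m^*(\mathcal G)=(1+o(1))\,\frac{\ln p}{\ln(1+1/\gamma_D)}.$$

*Proof.* For the upper bounds, combine Theorem 3.5 with Lemma 5.1. In (1), each node lies in at most $(ed)^{j-1}$ connected sets of size $j$ (Borgs et al., 2013, Lemma 2.1). We may thus take $\gamma=ed$ and use $1/\ln(1+1/\gamma)\le\gamma+1$. In (2), $n_j\le p$. In (3), $n_j\le pa_j\le p\gamma_D^j$.

For the lower bounds, acyclicity provides an edge $u\to v$ with $\operatorname{an}(u)=\{u\}$. By Theorem 4.4, it suffices to show that $V\setminus\{u\}$ is saturating. If $m$ is at most the left-hand side in (1), then $dm(2^m+1)\le p$, and Lemma 4.5 applies. This also covers (2).

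In (3), fix $\epsilon>0$ and let $m\le(1-\epsilon)\ln p/\ln(1+1/\gamma_D)$. Choose $\beta<\gamma_D$ so close to $\gamma_D$ that $(1+1/\beta)^m\le p^{1-\epsilon/2}$ throughout this range. For large $p$, Lemma 4.6 applies if $m\ge C$, and Lemma 4.5 covers the remaining values. ∎

**Example 5.1.** In Example 1.1, we have $d=3$, $c=1$ and $N_j\le p2^{j-1}$. For $m=45$ and $k=42$, condition (3.1) follows from $48\cdot45^2\cdot2^{41}p<\binom{82}{41}$. This holds for $p=10^6$, since $\binom{82}{41}\ge4^{41}/(2\sqrt{41})$. On the other hand, $3\cdot14\cdot(2^{14}+1)<10^6$. So $\lambda_{12}$ is not generically identifiable from $14$ aggregates.

**Example 5.2.** In the square grid, no set $\operatorname{Sib}(u)$ contains another. Hence every acyclic directed part gives a generically identifiable $\Lambda$. The constant $\gamma_2$ is Klarner's constant, numerically about $4.06$ (Jensen, 2001). With this value, the leading term of the threshold is about $4.54\ln p$.

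In higher dimensions, counting monotone lattice paths gives $\gamma_D\ge D$. The linear dependence on $d$ in Theorem 5.2(1) is therefore unavoidable.

**Remark 5.1.** The logarithm comes from long chains of confounding. If every component of $\mathcal G_B$ has at most $r$ nodes, then $N_k=O(k^{r-1})$ as $k\to\infty$. So (3.1) holds for $m=2r+1$ and large $k$, whatever the value of $p$.

In contrast, let $\mathcal G_B$ be connected with $p\ge dm^2$. Then there are $m$ disjoint connected sets of size $m$, and the forms $g_i$ in Lemma 4.2 are a regular sequence. It follows that $\mathcal K_k(M)=\mathcal S_k$ for all $k>m(m-1)$. Cumulants of high order, which make overcomplete independent component analysis possible, then impose no equations on $M$.

**Remark 5.2.** Theorems 3.4 and 4.4(1) do not use knowledge of $H$. They give the same thresholds for recovering an unknown mixing matrix, with $m>d$ rows, up to $\Gamma$. Since only cumulants of order at least three are used, the upper bounds also hold when $Y$ carries independent Gaussian noise with unknown covariance.

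## 6. Conclusions

For graphs of bounded degree, the identifiability criterion of TDE remains valid when the observed vector is compressed to logarithmic length. If the confounding graph is connected, further compression loses generic identifiability. For paths, cycles and grids, the threshold is set by the exponential growth rate of connected sets. Three questions remain open.

**Other Confounding Graphs.** For general connected graphs of bounded degree, our bounds differ by a constant factor. We do not know whether the count (3.1) is asymptotically sharp for all of them, and in particular for expanders.

**Lighter Tails.** The distributions in Theorem 4.4 have all moments, but no exponential moment. The theorem does not rule out identification from fewer aggregates in narrower models, such as those with bounded errors.

**Estimation.** Our results concern population quantities. The number of cumulants used in Theorem 5.2 is polynomial in $p$, but we provide neither an efficient algorithm nor a bound on the sample size.
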